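# On a Compact Sample Space, Every Prior Is Close to One Satisfying an Almost Sure Inverse Sanov Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent observations from a law $\mu$ on a compact metric space are analysed using a prior $\pi_0$ with support $S$. For finite sample spaces, and for Dirichlet priors, the posteriors are known to obey a large deviation principle governed by the relative entropy $H(\mu|\cdot)$. For general priors they need not even be consistent. We prove that every prior can be repaired. There is a prior $\pi_1$ with support $S$ such that, for each $\epsilon\in(0,1]$, one version of the posterior under $(1-\epsilon)\pi_0+\epsilon\pi_1$ almost surely obeys the principle with rate function $H(\mu|\cdot)-\min_S H(\mu|\cdot)$ on $S$, for every $\mu$ for which the minimum is finite. The set $S$ need not be dominated, need not be convex, and need not contain $\mu$. We also determine when no repair is needed, provided $H(\mu|\cdot)$ is finite at two points of $S$, and which rate functions can occur when $\mu$ has infinite support and is an atom of the prior.

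## 1 Introduction

Let $\Omega$ be a compact metric space and $\mathcal M_1(\Omega)$ the set of Borel probability measures on it. With the weak topology, $\mathcal M_1(\Omega)$ is compact, and we metrize it by the Wasserstein distance. By a *rate function* we mean a lower semicontinuous map $I:\mathcal M_1(\Omega)\to[0,\infty]$. Probability measures $Q_n$ on $\mathcal M_1(\Omega)$ obey the *large deviation principle* (LDP) with rate function $I$ when every Borel set $\Gamma$ satisfies

$$-\inf_{\Gamma^\circ} I\le\liminf_n\frac1n\log Q_n(\Gamma)\le\limsup_n\frac1n\log Q_n(\Gamma)\le-\inf_{\bar\Gamma} I .$$

The *relative entropy* $H(\mu|\nu)$ equals $\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and is infinite otherwise. We write $H(\mu|\Gamma)=\inf_{\nu\in\Gamma}H(\mu|\nu)$, and $L_n(x)=n^{-1}\sum_{k\le n}\delta_{x_k}$ for the empirical measure of $x\in\Omega^n$.

According to Sanov's theorem, a sample from $\nu$ has empirical measure near $\mu$ with probability roughly $e^{-nH(\mu|\nu)}$. Ganesh and O'Connell [8] found a Bayesian inverse. If $\Omega$ is finite, the prior has support $S$, and $L_n\to\mu\in S$, then the posteriors obey the LDP with rate function $H(\mu|\cdot)$ on $S$. On the exponential scale, therefore, the prior matters only through its support. In [9] they reached the same conclusion for Dirichlet priors on compact $\Omega$. They noted that it cannot hold for all priors, because it implies consistency, which Freedman [6] had shown can fail.

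How much of the finite theorem survives? The support of a Dirichlet prior consists of all laws on a closed subset of $\Omega$. For a support defined by symmetry, by moment equations or by conditional independence, it is not evident that even one prior has the desired property. The known examples are discouraging. Natural priors on symmetric laws can be inconsistent [2], as can Pitman–Yor priors [12] and mixtures of a Dirichlet prior with a point mass [7]. Further failures occur when $\mu$ is outside the model [10].

We show that the conclusion of the finite theorem holds almost surely for *every* prior, after a suitable contamination of arbitrarily small mass which leaves the support unchanged (Theorem 1). One prior, and one version of its posterior, serve for all $\mu$ with $H(\mu|S)<\infty$, including those outside $S$. Theorems 3 and 4 describe what remains true without contamination.

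Earlier results for general models place hypotheses on the pair consisting of the prior and the true law. Schwartz [21], Berk [1], Kleijn and van der Vaart [16], and Shalizi [22], who obtains exponential rates, work with dominated models and need prior mass where $H(\mu|\cdot)$ is nearly minimal. Kleijn [15] replaces this requirement by a contiguity hypothesis. A prior can charge $\{H(\mu|\cdot)<\infty\}$ only if $\mu$ is absolutely continuous with respect to its mean measure, so relative entropy conditions of this kind cannot cover all of an undominated support. Closer to our question, Ritov, Bickel, Gamst and Kleijn [19] show that priors attaining minimax rates can in principle be built from suitable loss functions, and Ryabko [20] proves the existence of good Bayesian predictors for general classes of processes. Neither gives an LDP.

Our proof first chooses the prior to nearly minimize a functional, and then reads off a first-order condition. This idea is familiar from least favourable priors [24] and the reverse information projection [18]. Here Ekeland's principle takes the place of compactness. The second step, needed because there is no dominating measure, merges uncountably many null sets into one. It is a quantitative relative of a separation theorem of Mokobodzki (see [14, Chapter IX]) and of the Kraft–Le Cam theorem on tests [17].

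## 2 The LDP

Let $M\subset\mathcal M_1(\Omega)$ be a Borel set and $\pi$ a prior on $M$. The marginal law of $n$ observations is $m^n_\pi=\int\nu^n\,\pi(d\nu)$. A *version of the posterior* is a sequence of Markov kernels $\pi^n$ from $\Omega^n$ to $M$ such that

$$\pi(d\nu)\,\nu^n(dx)=m_\pi^n(dx)\,\pi^n(d\nu|x).$$

Throughout, $X_1,X_2,\dots$ are iid with law $\mu$, we put $X^n=(X_1,\dots,X_n)$, and "almost surely" refers to this sequence. For closed $S$ with $H(\mu|S)<\infty$, define the rate function

$$I_\mu(\nu)=\begin{cases}H(\mu|\nu)-H(\mu|S),&\nu\in S,\\ \infty,&\nu\notin S.\end{cases}$$

**Theorem 1** *Let $\pi_0$ be any prior on $\mathcal M_1(\Omega)$, with support $S$. There is a prior $\pi_1$ with support $S$ such that, for each $\epsilon\in(0,1]$, the prior $\pi=(1-\epsilon)\pi_0+\epsilon\pi_1$ has a version of the posterior with the following property. For every $\mu\in\mathcal M_1(\Omega)$ with $H(\mu|S)<\infty$, the sequence $\pi^n(\cdot|X^n)$ almost surely obeys the LDP with rate function $I_\mu$.*

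In particular, the posterior concentrates exponentially fast around the minimizers of $H(\mu|\cdot)$ on $S$. Every non-empty closed set is the support of some prior, so the theorem applies to all of them.

**Remark:** A version has to be specified because $\mu^n$ may be singular to $m_\pi^n$. The same is true in [9], where the conjugate version is used. Our version does not depend on $\mu$, and the choice is immaterial whenever $\mu^n\ll m_\pi^n$ for all $n$. This is so, for example, if $\epsilon<1$, $\pi_0$ is a Pitman–Yor prior with diffuse base measure, and $\mu$ has a density with respect to that measure. The repair of the inconsistency in [12] at such $\mu$ therefore comes from the prior alone.

No choice of version arises if the data are recorded with finite precision. Call Borel maps $r_n:\Omega\to\Omega$ *roundings* if each has finite range and $\sup_x d(x,r_nx)\to0$. The convergence may be as fast as we please. The *rounded posterior* is the conditional law of $\nu$ given $r_nX^n=(r_nX_1,\dots,r_nX_n)$, and is given by the elementary Bayes formula. We shall prove the following more general statement.

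**Theorem 2** *Let $M\subset\mathcal M_1(\Omega)$ be Borel, let $\pi_0$ be a prior on $M$, and let $(r_n)$ be roundings. There is a prior $\pi_1\ge\pi_0/4$ on $M$ such that, for each $\epsilon\in(0,1]$, the prior $\pi=(1-\epsilon)\pi_0+\epsilon\pi_1$ has a version of the posterior with the following property. Whenever $h_0:=H(\mu|M)=H(\mu|\bar M)<\infty$, almost surely every Borel set $\Gamma\subset\mathcal M_1(\Omega)$ satisfies*

$$
\begin{aligned}
\liminf_n\frac1n\log\pi^n(\Gamma|X^n)&\ge h_0-H(\mu|\Gamma^\circ\cap M),\\
\limsup_n\frac1n\log\pi^n(\Gamma|X^n)&\le h_0-H(\mu|\bar\Gamma\cap\bar M).
\end{aligned}\tag{1}
$$

*The rounded posteriors of $\pi$ have the same property. If $M$ is dominated by a $\sigma$-finite measure, so does every version of the posterior.*

Theorem 1 is the case $M=S$.

**Corollary:** Let $M$ be any Borel set of laws on a Polish space, and $\pi_0$ a prior on $M$. There is a prior $\pi_1$ on $M$ such that each $(1-\epsilon)\pi_0+\epsilon\pi_1$, $0<\epsilon\le1$, has a version of the posterior for which the following holds almost surely, for every $\mu\in M$. The large deviation lower bound for relatively open subsets of $M$, and the upper bound for compact subsets, hold with rate function $H(\mu|\cdot)$. Moreover, the posterior mass outside any weak neighbourhood of $\mu$ decays exponentially.

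To see this, embed the Polish space as a $G_\delta$ subset of a compact metric space $\Omega$, and apply (1) with $h_0=0$. If $V$ is a neighbourhood of $\mu$ in $M$, the closure of $M\setminus V$ in $\mathcal M_1(\Omega)$ is compact and omits $\mu$, so $H(\mu|\cdot)$ has a positive infimum on it.

The next two theorems concern priors that have not been contaminated.

**Theorem 3** *Let $S$ be closed, and suppose $H(\mu|\cdot)$ is finite at two or more points of $S$. Consider the condition*

$$\text{for each real }c,\ \ S_c=\{\nu\in S:H(\mu|\nu)<c\}\ \text{ lies in the closure of its interior relative to }S.\tag{2}$$

*If (2) holds, then for every prior with support $S$, every version of the posterior almost surely obeys the LDP with rate function $I_\mu$. If (2) fails, there is a prior with support $S$ for which every version almost surely violates this LDP.*

For finite $\Omega$, the map $H(\mu|\cdot)$ is continuous into $[0,\infty]$, so (2) always holds. For $S=\mathcal M_1(\Omega)$, it holds only when $\mu$ is carried by finitely many isolated points, since otherwise $\{H(\mu|\cdot)=\infty\}$ is dense.

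**Theorem 4** *(a) Fix any prior $\pi$ and any version of its posterior. For $\pi$-almost every $\mu$, the large deviation upper bound with rate function $H(\mu|\cdot)$ holds almost surely.*

*(b) Let $\mu$ have infinite support, and let $I$ be any rate function with $I\ge H(\mu|\cdot)$ and $I(\mu)=0$. There is a prior with support $\mathcal M_1(\Omega)$ and an atom at $\mu$ whose posteriors almost surely obey the LDP with rate function $I$.*

Part (a) is an exponential form of Doob's theorem [3]. It shows that the functions in (b) are the only rate functions possible at an atom.

The proofs rest on five lemmas, which are established in the appendix. In the first two, $\Theta$ is a standard Borel space. A *bounded kernel* $\alpha$ from $\Theta$ to a compact metric space $E$ is a Borel family of non-negative measures $\alpha(\theta,\cdot)$ on $E$ with uniformly bounded mass. We write $\rho\alpha=\int\alpha(\theta,\cdot)\rho(d\theta)$. The total variation norm is $\|\cdot\|$, and $\wedge$ denotes the minimum of two measures.

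**Lemma 1** *For $j$ in a countable set, let $\alpha_j,\beta_j$ be bounded kernels from $\Theta$ to $E_j$, with $\sum_j\beta_j(\theta,E_j)\le1$ for all $\theta$. Given a probability measure $\rho_0$ on $\Theta$, there is a measure $\rho\ge\rho_0$ with $\|\rho\|\le2$ such that the measures $\lambda_j=(\rho\beta_j-\rho\alpha_j)^+$ satisfy*

$$\|(R\lambda_j)\wedge\sigma\alpha_j\|\le2$$

*for all $j$, all $R>0$ and all probability measures $\sigma$ on $\Theta$.*

**Lemma 2** *Let $\alpha$ be a bounded kernel from $\Theta$ to $E$, and $\lambda$ a finite measure on $E$. Suppose that $\|(R\lambda)\wedge\sigma\alpha\|\le c$ for all $R>0$ and all probability measures $\sigma$ on $\Theta$. Then there is a Borel set $A\subset E$ with $\lambda(E\setminus A)=0$ and $\alpha(\theta,A)\le c$ for every $\theta$.*

The remaining three lemmas are standard.

**Lemma 3** *Let $K\subset\mathcal M_1(\Omega)$ be compact, and suppose $H(\mu|\nu)>h$ for all $\nu\in K$, where $h$ is real. Then $\mu$ has an open neighbourhood $U$ such that $\nu^n(L_n\in U)\le e^{-nh}$ for all $\nu\in K$ and $n\ge1$.*

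**Lemma 4** *If $H(\mu|\nu)<q$ and the Borel sets $A_n\subset\Omega^n$ satisfy $\nu^n(A_n)=O(n^2e^{-nq})$, then almost surely $X^n\notin A_n$ for all large $n$.*

**Lemma 5** *Put $\ell_n(\nu)=\prod_{k\le n}g_\nu(X_k)$, where $g_\nu$ is the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$.*

*(a) For each $\nu$, $\ n^{-1}\log\ell_n(\nu)\to-H(\mu|\nu)$ almost surely.*

*(b) Suppose $\pi$ is proportional to $\sum_jw_j\delta_{\nu_j}$, with all $w_j>0$ and $\mu\ll\nu_j$ for some $j$. Then every version of $\pi^n(\cdot|X^n)$ is almost surely proportional to $Z_n=\sum_jw_j\ell_n(\nu_j)\delta_{\nu_j}$.*

*(c) For any almost surely finite random variables $W_k\ge0$, there are constants $0<w_k\le2^{-k}$ with $\sum_kw_kW_k<\infty$ almost surely.*

**Proof of Theorem 2:** We treat exact and rounded data together. Put $r_{n,0}=\mathrm{id}$ and $r_{n,1}=r_n$, acting on $\Omega^n$ coordinatewise. For $s\in\{0,1\}$, let $P_\nu^{n,s}$ be the image of $\nu^n$ under $r_{n,s}$.

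*Step 1: the prior.* Choose a non-empty countable set $M_*\subset M$ such that, for every $n$, a set which is $P^{n,1}_\nu$-null for all $\nu\in M_*$ is null for all $\nu\in M$. This is possible because $r_n$ has finite range. If $M$ is dominated, require the same for $P_\nu^{n,0}$. This is possible because a dominated family has a countable subfamily with the same common null sets [11]. Let $\rho_0$ be the average of $\pi_0$ and a prior on $M_*$ charging each of its points.

Let $\mathcal U$ be a countable base for the topology of $\mathcal M_1(\Omega)$ which is closed under finite unions and contains the whole space. Enumerate the quintuples $(G,C,B,h,q)\in\mathcal U^3\times\mathbb Q^2$ by $i=1,2,\dots$. Call $j=(i,n,s)$ *admissible* if

$$P_\nu^{n,s}(L_n\in B)\le e^{-nh}\qquad\text{for all }\nu\in C\cap M. \tag{3}$$

For admissible $j$, put $a_j=2^{-i-2}n^{-2}$ and define bounded kernels from $M$ to $\Omega^n$ by

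$$
\begin{aligned}
\alpha_j(\nu,dy)&=a_je^{nq}\,1_G(\nu)\,P_\nu^{n,s}(dy),\\
\beta_j(\nu,dy)&=a_je^{nh}\,1_C(\nu)\,1_B(L_n(y))\,P_\nu^{n,s}(dy).
\end{aligned}
$$

By (3), $\sum_j\beta_j(\nu,\Omega^n)\le\sum_ja_j\le1$. Let $\rho$ be given by Lemma 1, and set $\pi_1=\rho/\|\rho\|$. Then $\pi_1\ge\rho_0/2\ge\pi_0/4$.

Lemma 2, applied to $\alpha_j$ and $\lambda_j$, gives a Borel set $A_j\subset\Omega^n$ such that $\rho\beta_j\le\rho\alpha_j$ on the complement of $A_j$, and

$$P_\nu^{n,s}(A_j)\le2^{i+3}n^2e^{-nq}\qquad\text{for every }\nu\in G\cap M. \tag{4}$$

*Step 2: the version.* Let $m^{n,s}=\int P_\nu^{n,s}\pi_1(d\nu)$. Let $Q^{n,s}(\cdot|y)$ be any version of the conditional law of $\nu$ given $y$, when $\nu$ has law $\pi_1$ and $y$ has law $P^{n,s}_\nu$ given $\nu$. For admissible $j$, define

$$F_j=\{y:\ L_n(y)\in B,\ \ Q^{n,s}(C|y)>e^{n(q-h)}Q^{n,s}(G|y)\}. \tag{5}$$

The densities of $\rho\alpha_j$ and $\rho\beta_j$ with respect to $\|\rho\|a_jm^{n,s}$ are, respectively,

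$$e^{nq}Q^{n,s}(G|y)\qquad\text{and}\qquad e^{nh}1_B(L_n(y))\,Q^{n,s}(C|y).$$

Hence $F_j\setminus A_j$ is $m^{n,s}$-null. So is the union $N_{n,s}$ of these sets over all $i$ for which $j=(i,n,s)$ is admissible. Define

$$\pi_1^n(\cdot|x)=\begin{cases}Q^{n,0}(\cdot|x),&x\notin N_{n,0},\\ Q^{n,1}(\cdot|r_nx),&x\in N_{n,0}.\end{cases}$$

This is a version of the posterior of $\pi_1$. Nothing so far depends on $\mu$.

*Step 3: posterior odds.* Now fix $\mu$ with $H(\mu|M)<\infty$. Since $\mu\ll\nu$ for some $\nu\in M$, the choice of $M_*$ gives $P_\mu^{n,1}\ll m^{n,1}$. So almost surely $r_nX^n\notin N_{n,1}$ for all $n$.

Suppose that $G,C\in\mathcal U$ and $h,q\in\mathbb Q$ satisfy

$$H(\mu|G\cap M)<q,\qquad H(\mu|\nu)>h\ \text{ for all }\nu\in\bar C\cap\bar M. \tag{6}$$

We claim that almost surely, for all large $n$,

$$\pi_1^n(C|X^n)\le e^{n(q-h)}\,\pi_1^n(G|X^n), \tag{7}$$

and that the same holds for the rounded posterior.

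Take $U$ from Lemma 3 with $K=\bar C\cap\bar M$, and choose $B\in\mathcal U$ with $\mu\in B$ and $\bar B\subset U$. Let $i$ be the index of $(G,C,B,h,q)$. The distance between $L_n(x)$ and $L_n(r_nx)$ tends to zero uniformly in $x$. Thus, for large $n$, $L_n(r_{n,s}x)\in B$ implies $L_n(x)\in U$, and $j=(i,n,s)$ is admissible for both values of $s$.

Choose $\nu\in G\cap M$ with $H(\mu|\nu)<q$. By (4) and Lemma 4, almost surely $r_{n,s}X^n\notin A_{(i,n,s)}$ for all large $n$. Also $L_n(r_{n,s}X^n)\to\mu$ almost surely, so this empirical measure eventually lies in $B$. Consequently, for all large $n$, either $y=r_{n,s}X^n$ belongs to $N_{n,s}$, or

$$Q^{n,s}(C|y)\le e^{n(q-h)}Q^{n,s}(G|y).$$

For $s=1$ the first alternative is excluded, which proves the claim for the rounded posterior. Inequality (7) follows from the case $s=0$ when $X^n\notin N_{n,0}$, and from the case $s=1$ when $X^n\in N_{n,0}$.

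*Step 4: the bounds.* Assume $H(\mu|M)=H(\mu|\bar M)=h_0$. We work on the event of probability one on which (7) eventually holds for each of the countably many quadruples satisfying (6).

Let $\nu\in\Gamma^\circ\cap M$ with $H(\mu|\nu)<\infty$. Choose $G\in\mathcal U$ with $\nu\in G\subset\Gamma$, let $C$ be the whole space, and take rationals $q>H(\mu|\nu)$ and $h<h_0$. Then (7) gives $\pi_1^n(\Gamma|X^n)\ge e^{-n(q-h)}$ for large $n$. This proves the lower bound in (1).

For the upper bound we may assume that $\bar\Gamma\cap\bar M$ is non-empty. Take a rational $h<H(\mu|\bar\Gamma\cap\bar M)$. The open set $\{H(\mu|\cdot)>h\}$ contains the compact set $\bar\Gamma\cap\bar M$, and hence contains the closure of some $C\in\mathcal U$ covering it. Let $G$ be the whole space and $q>h_0$ a rational. Then (7) gives $\pi_1^n(\Gamma|X^n)\le e^{n(q-h)}$ for large $n$, as required. The argument for the rounded posterior is identical.

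Finally, $\pi=(1-\epsilon)\pi_0+\epsilon\pi_1$ has a density $u$ with respect to $\pi_1$ satisfying $\epsilon\le u\le4$. Normalizing $u(\nu)\pi_1^n(d\nu|x)$ gives a version of the posterior of $\pi$, and likewise for rounded data. Probabilities change by a factor of at most $4/\epsilon$, so (1) persists. If $M$ is dominated, the choice of $M_*$ gives $\mu^n\ll m^n_\pi$, and all versions agree almost surely. ∎

**Proof of Theorem 3:** Let $\pi$ have support $S$, and fix a version of its posterior. Take $M=S$ and $s=0$, and define $F_j$ by (5) using this version. For admissible $j$,

$$\int_G\nu^n(F_j)\,\pi(d\nu)=\int_{F_j}\pi^n(G|x)\,m_\pi^n(dx)\le e^{-n(q-h)}\int_C\nu^n(L_n\in B)\,\pi(d\nu)\le e^{-nq}.$$

Multiply by $n^{-2}e^{nq}$ and sum over those $n$ for which $(i,n,0)$ is admissible. It follows that, along these $n$,

$$\nu^n(F_{(i,n,0)})=O(n^2e^{-nq})\qquad\text{for }\pi\text{-almost every }\nu\in G. \tag{8}$$

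Assume (2), and let $(G,C,h,q)$ satisfy (6). Then $G$ meets $S_q$, so it meets the relative interior of $S_q$. Therefore $\pi(G\cap S_q)>0$. Choose $B$ as in Step 3, and choose $\nu\in G\cap S_q$ satisfying (8). Lemma 4 gives (7) for $\pi^n$, and Step 4 gives the LDP.

Suppose instead that (2) fails. Then there are a real $c$, a point $\nu_*\in S_c$, and a relatively open set $G\ni\nu_*$ in which $\{H(\mu|\cdot)\ge c\}$ is dense. Pick $\nu_1\in S\setminus\{\nu_*\}$ with $H(\mu|\nu_1)<\infty$, and shrink $G$ to exclude it. Extend $\nu_1$ to a dense sequence $(\nu_j)$ in $S$ such that $H(\mu|\nu_j)\ge c$ whenever $\nu_j\in G$.

Fix $c'$ with $H(\mu|\nu_*)<c'<c$. Put $W_j=\sup_ne^{nc'}\ell_n(\nu_j)$ if $\nu_j\in G$, and $W_j=0$ otherwise. These variables are almost surely finite by Lemma 5(a). Take weights $w_j$ from Lemma 5(c), and let $\pi$ be proportional to $\sum_jw_j\delta_{\nu_j}$. Its support is $S$. By Lemma 5(a) and (b), almost surely

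$$\limsup_n\frac1n\log\frac{\pi^n(G|X^n)}{\pi^n(\{\nu_1\}|X^n)}\le H(\mu|\nu_1)-c'.$$

The LDP with rate function $I_\mu$ would make the corresponding lower limit at least $H(\mu|\nu_1)-H(\mu|\nu_*)$, which is larger. ∎

**Proof of Theorem 4:** (a) Let $G$ be the whole space. Almost every $\mu$ lies in the support of $\pi$ and satisfies (8), with $\nu=\mu$, for every quintuple having this $G$. Since $H(\mu|\mu)=0$, the argument just given yields (7) whenever $q>0$ and $(C,h)$ satisfies (6). The upper bound follows as in Step 4.

(b) Let $(\nu_l,t_l)$ be a dense sequence in $\{(\nu,t):I(\nu)\le t<\infty\}$, and $(\eta_k)$ a dense sequence of finitely supported laws. For $l\le k$, choose $\nu_{kl}$ within distance $1/k$ of $\nu_l$ with $H(\mu|\nu_{kl})=t_l$. To find it, join $\nu_l$ by a segment to a finitely supported law within distance $1/k$. Along this segment $H(\mu|\cdot)$ is convex and lower semicontinuous, is at most $t_l$ at $\nu_l$, and is infinite at the other end and nowhere else. It is therefore continuous into $[0,\infty]$, and takes the value $t_l$.

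By Lemma 5, there are weights $0<w_k\le2^{-k}$ such that, almost surely,

$$W:=\sum_kw_k\Big(\sup_ne^{nk}\ell_n(\eta_k)+\sum_{l\le k}\sup_ne^{n(t_l-1/k)}\ell_n(\nu_{kl})\Big)<\infty .$$

Next choose $n_1<n_2<\cdots$ so that, with probability at least $1-2^{-k}$,

$$w_k\ell_n(\nu_{kl})\ge e^{-n(t_l+1/k)}\qquad\text{for all }n\ge n_k,\ l\le k. \tag{9}$$

There are infinitely many disjoint sets of positive $\mu$-measure. We can therefore choose Borel sets $O_k$ with

$$0<\mu(O_k)\le2^{-k}/n_{k+1},\qquad \nu_{kl}(O_k)\le1-e^{-1/k}\quad(l\le k).$$

Let $\nu'_{kl}$ be $\nu_{kl}$ conditioned on $\Omega\setminus O_k$. Its distance from $\nu_l$ tends to zero as $k\to\infty$, uniformly in $l\le k$. Until the sample first visits $O_k$, we have

$$\ell_n(\nu_{kl})\le\ell_n(\nu'_{kl})\le e^{n/k}\ell_n(\nu_{kl}),$$

and from then on $\ell_n(\nu'_{kl})=0$. Take $\pi$ proportional to

$$\delta_\mu+\sum_kw_k\Big(\delta_{\eta_k}+\sum_{l\le k}\delta_{\nu'_{kl}}\Big),$$

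and let $Z_n$ be as in Lemma 5(b).

By the Borel–Cantelli lemma, almost surely for all large $k$, (9) holds and the first $n_{k+1}$ observations avoid $O_k$. If $G$ is open and $\nu_l\in G$, it follows that $Z_n(G)\ge e^{-n(t_l+1/k)}$ for large $k$ and $n_k\le n\le n_{k+1}$. Hence $\liminf n^{-1}\log Z_n(G)\ge-\inf_GI$.

Let $F$ be closed and $c<\inf_FI$. The compact set $\{I\le c\}$ is disjoint from $F$. So, for any sufficiently large integer $K>c$, the conditions $k\ge K$ and $\nu'_{kl}\in F$ force $t_l>c$. The finitely many atoms with $k<K$ eventually have $\ell_n=0$. The atom $\mu$ can lie in $F$ only if $c<0$. Therefore

$$Z_n(F)\le(1+W)\,e^{-n(c-2/K)}$$

for large $n$, and $\limsup n^{-1}\log Z_n(F)\le-\inf_FI$.

Applied to the whole space, the two bounds give $n^{-1}\log\|Z_n\|\to0$. The LDP for $Z_n/\|Z_n\|$ follows. ∎

Comparing (4) with (8) explains the role of the contamination. Under any prior, posterior odds that are wrong by a factor $e^{nq}$ have $\nu^n$-probability at most about $e^{-nq}$, for almost every $\nu$. The laws $\nu$ which determine the rate function at $\mu$ may all lie in the exceptional set. The contamination removes that exceptional set, and does not need to put mass near these laws in relative entropy.

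## 3 Conclusion

On a compact sample space, the priors which have a version of the posterior satisfying the almost sure inverse Sanov theorem are dense in total variation among the priors with any given support. The known failures of the theorem are thus caused by the choice of prior. They are never forced by the support, even when it is undominated, or misspecified with $H(\mu|S)<\infty$.

The Dirichlet theorem of [9] holds along every sequence whose empirical measures converge. For general supports, "almost surely" cannot be strengthened in this way. Take $\Omega=\{0\}\cup\{1/k:k\ge1\}$ and $S=\{\mu,\nu\}$, where both laws charge every point and $\nu(\{x\})/\mu(\{x\})$ is unbounded. Fix a prior with support $S$, and start with a sequence whose empirical measures converge to $\mu$. Successively replace its terms at times $2,4,8,\dots$ by points where this ratio is sufficiently large. The limit of the empirical measures is unchanged, but the posterior mass of $\nu$ tends to one along those times.

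Our proof gives no practical description of $\pi_1$, and by [7] a Dirichlet prior will not serve in general. Finding explicit repairs for particular models remains a problem, as does the case $H(\mu|S)=\infty$. Lemmas 1 and 2 make no use of independence, which suggests that other large deviation principles can be inverted by the same method.

## A Proofs

**Proof of Lemma 1:** The finite measures $\rho\ge\rho_0$ form a complete metric space under the total variation norm. On this space define

$$D(\rho)=\sum_j\|(\rho\beta_j-\rho\alpha_j)^+\|.$$

Then $0\le D(\rho)\le\|\rho\|$. Each summand is continuous, because the kernels are bounded, so $D$ is lower semicontinuous.

We use Ekeland's principle [5, Theorem 1.1] in the following form. If $D\ge0$ is lower semicontinuous on a complete metric space and $D(\rho_0)\le1$, then some $\rho$ within distance $1$ of $\rho_0$ satisfies $D(\rho')\ge D(\rho)-\mathrm{dist}(\rho,\rho')$ for all $\rho'$. This $\rho$ has $\|\rho\|\le2$.

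Let $\sigma$ be a probability measure and $t>0$. For each $j$,

$$\big((\rho+t\sigma)\beta_j-(\rho+t\sigma)\alpha_j\big)^+\le(\lambda_j-t\sigma\alpha_j)^++t\sigma\beta_j=\lambda_j-\lambda_j\wedge(t\sigma\alpha_j)+t\sigma\beta_j .$$

Taking total masses and summing over $j$, we find

$$D(\rho)-t\le D(\rho+t\sigma)\le D(\rho)-\sum_j\|\lambda_j\wedge(t\sigma\alpha_j)\|+t .$$

Thus $\|\lambda_j\wedge(t\sigma\alpha_j)\|\le2t$. Divide by $t$ and put $R=1/t$. ∎

**Proof of Lemma 2:** We write $\kappa(\phi)=\int\phi\,d\kappa$. Let $\mathcal K$ be the space of non-negative measures on $E$ of mass at most $\sup_\theta\alpha(\theta,E)$. It is compact and metrizable in the weak topology. Fix $R>0$, and for any $\mathcal A\subset\mathcal K$ put

$$\gamma(\mathcal A)=\inf_\phi\Big\{R\lambda(1-\phi)+\sup_{\kappa\in\mathcal A}\kappa(\phi)\Big\}, \tag{10}$$

where $\phi$ ranges over Borel maps $E\to[0,1]$, and an empty supremum is zero. The set function $\gamma$ is bounded and monotone. We verify two further properties:

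(i) if $\mathcal A_k\uparrow\mathcal A$, then $\gamma(\mathcal A_k)\uparrow\gamma(\mathcal A)$;

(ii) if $\mathcal A$ is compact and $\gamma(\mathcal A)<b$, then $\gamma(\mathcal V)<b$ for some open $\mathcal V\supset\mathcal A$.

For (i), let $L=\lim\gamma(\mathcal A_k)$. Choose $\phi_k$ with

$$R\lambda(1-\phi_k)+b_k\le L+1/k,\qquad\text{where } b_k=\sup_{\kappa\in\mathcal A_k}\kappa(\phi_k).$$

Pass to a subsequence along which $b_k\to b_\infty$ and $\phi_k$ converges weakly in $L^2(\lambda)$. By Mazur's lemma, there are convex combinations $\psi_k$ of terms of this subsequence with indices at least $k$ which converge $\lambda$-almost everywhere to the weak limit. Put $\phi=\liminf\psi_k$. Then $R\lambda(1-\phi)+b_\infty\le L$. Each $\kappa\in\mathcal A$ belongs to $\mathcal A_k$ for large $k$, so Fatou's lemma gives $\kappa(\phi)\le b_\infty$. Hence $\gamma(\mathcal A)\le L$.

For (ii), we may assume that $\mathcal A$ is non-empty. Let $\gamma_0(\mathcal A)\ge\gamma(\mathcal A)$ be the infimum in (10) over continuous $\phi$ only. For a probability measure $\tau$ on $\mathcal A$, let $\kappa_\tau=\int\kappa\,\tau(d\kappa)$. The expression $R\lambda(1-\phi)+\kappa_\tau(\phi)$ is affine and continuous in each of $\phi\in C(E,[0,1])$ and $\tau$, and $\tau$ ranges over a compact convex set. The minimax theorem [23] therefore gives

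$$\gamma_0(\mathcal A)=\sup_\tau\inf_{\phi\in C(E,[0,1])}\{R\lambda(1-\phi)+\kappa_\tau(\phi)\}=\sup_\tau\|(R\lambda)\wedge\kappa_\tau\|.$$

The last equality uses the density of continuous functions in $L^1(\lambda+\kappa_\tau)$. On the other hand, for any Borel $\phi$ and any $\tau$, the expression in braces in (10) is at least $R\lambda(1-\phi)+\kappa_\tau(\phi)\ge\|(R\lambda)\wedge\kappa_\tau\|$. Consequently,

$$\gamma(\mathcal A)=\gamma_0(\mathcal A)=\sup_\tau\|(R\lambda)\wedge\kappa_\tau\|. \tag{11}$$

Now take a continuous $\phi$ for which the expression in (10) is less than $b$. For small $\delta>0$, the open set $\mathcal V=\{\kappa':\kappa'(\phi)<\sup_{\kappa\in\mathcal A}\kappa(\phi)+\delta\}$ satisfies (ii).

Thus $\gamma$ is a capacity. Choquet's theorem [13, Theorem 30.13] states that the capacity of an analytic set is the supremum of the capacities of its compact subsets. The set $\mathcal A_*=\{\alpha(\theta,\cdot):\theta\in\Theta\}$ is analytic, being a Borel image of $\Theta$. By the Jankov–von Neumann theorem [13, Theorem 18.1], the map $\theta\mapsto\alpha(\theta,\cdot)$ has a universally measurable right inverse on $\mathcal A_*$. So every probability measure $\tau$ on a compact subset of $\mathcal A_*$ is the image of a probability measure $\sigma$ on $\Theta$, and then $\kappa_\tau=\sigma\alpha$. By (11) and the hypothesis, $\gamma(\mathcal A_*)\le c$.

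Apply this with $R=2^k$ to obtain Borel maps $\phi_k:E\to[0,1]$ such that

$$2^k\lambda(1-\phi_k)+\sup_\theta\int\phi_k\,d\alpha(\theta,\cdot)\le c+1/k .$$

Then $\sum_k\lambda(1-\phi_k)<\infty$, so $A=\{x:\phi_k(x)\to1\}$ has full $\lambda$-measure. Fatou's lemma gives $\alpha(\theta,A)\le c$ for every $\theta$. ∎

**Proof of Lemma 3:** The Donsker–Varadhan formula [4, Lemma 1.4.3] states that

$$H(\mu|\nu)=\sup_{\phi\in C(\Omega)}\{\mu(\phi)-\log\nu(e^\phi)\}.$$

Hence $K$ is covered by finitely many open sets of the form

$$V_l=\{\nu:\mu(\phi_l)-\log\nu(e^{\phi_l})>h+\delta_l\},\qquad\phi_l\in C(\Omega),\ \delta_l>0.$$

Put $U=\{\eta:\eta(\phi_l)>\mu(\phi_l)-\delta_l\text{ for all }l\}$. For $\nu\in V_l$, Markov's inequality gives

$$\nu^n(L_n\in U)\le e^{-n(\mu(\phi_l)-\delta_l)}\,\nu(e^{\phi_l})^n\le e^{-nh}.\qquad∎$$

**Proof of Lemma 4:** Let $f=d\mu/d\nu$, and choose $q'$ with $H(\mu|\nu)<q'<q$. Put

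$$T_n=\Big\{x\in\Omega^n:\prod_{k\le n}f(x_k)\le e^{nq'}\Big\}.$$

By the strong law of large numbers, almost surely $X^n\in T_n$ for all large $n$. Moreover, $\mu^n(A_n\cap T_n)\le e^{nq'}\nu^n(A_n)$, which is summable. The Borel–Cantelli lemma finishes the proof. ∎

**Proof of Lemma 5:** (a) The positive part of $\log g_\nu$ is at most $g_\nu$, and so is $\mu$-integrable. If $\mu\ll\nu$, then $g_\nu=(d\mu/d\nu)^{-1}$ $\mu$-almost everywhere. Otherwise $g_\nu$ vanishes on a set of positive $\mu$-measure. In both cases $\int\log g_\nu\,d\mu=-H(\mu|\nu)$, and the strong law applies.

(b) Let $p_j$ and $p$ be the densities of $\nu_j$ and $\mu$ with respect to $\sum_jw_j\nu_j$. Bayes' formula gives a version of the posterior with weights proportional to $w_j\prod_{k\le n}p_j(x_k)$. Since $g_{\nu_j}=p_j/p$ $\mu$-almost everywhere, this version is almost surely proportional to $Z_n$. All versions agree almost surely, because $\mu^n\ll m_\pi^n$.

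(c) Choose $w_k\in(0,2^{-k}]$ so small that $P(w_kW_k>2^{-k})\le2^{-k}$, and apply the Borel–Cantelli lemma. ∎
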